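# Variance-Dependent Regret under Drift: Minimax Rates for Linear Bandits and Bounds for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) showed that low noise helps in linear contextual bandits whose parameter drifts. Their upper and lower bounds differ by polynomial factors, and their upper bounds remain of order $K^{2/3}$ over $K$ rounds even without noise. We close this gap. For dimension $d$, path length $B$ and total noise variance $\Lambda$, we give an efficient algorithm with dynamic regret
$$\tilde O\big(d+d\sqrt{\Lambda}+d^{2/3}(B\Lambda K)^{1/3}+\sqrt{dBK}\big).$$
It is given $B$ but no information about the variances. The decision sets, parameters and noise distributions may all be chosen adaptively. When $\max\{B,\Lambda\}\ge1$, we prove a lower bound that matches this rate, truncated at $K$, in all four parameters. The algorithm builds on the uncertainty-equalizing weights of Zhao et al. (2023). Our main tool is a Freedman-type inequality for a moving target, in which neither the noise term nor the drift term depends on $d$.

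The same tool gives a variance-dependent dynamic regret bound for drifting linear mixture MDPs. Apart from logarithms, the horizon $H$ enters this bound only through the product $HB$.

## 1 Introduction

Linear contextual bandits are a standard model for repeated decisions among many actions (Auer, 2002; Chu et al., 2011; Abbasi-Yadkori et al., 2011). In pricing and recommendation, both the available actions and the reward parameter change over time. The learner is then judged by its *dynamic regret* against the best action of each round, under a bound $B$ on the path length of the parameter (Besbes et al., 2014; Cheung et al., 2019). With noise of constant variance, this regret can be $\Omega(d^{2/3}B^{1/3}K^{2/3})$.

Less noise should make tracking easier. For a fixed number of independent arms, Wei et al. (2016) obtained regret of order $(B\Lambda K)^{1/3}+\sqrt{BK}$. For stationary linear bandits, the SAVE algorithm of Zhao et al. (2023) attains $\tilde O(d\sqrt\Lambda+d)$ without observing any variance. Wang et al. (2025) combined the two settings. They proved a lower bound of order $\min\{d^{2/3}(B\Lambda K)^{1/3},\Lambda\}+\sqrt{BK}$, but both of their upper bounds contain a $B^{1/3}K^{2/3}$ term that does not shrink with $\Lambda$. This leaves the following question.

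> *What is the minimax dynamic regret of linear contextual bandits in terms of drift and total variance, and can it be attained efficiently when the variances are unknown?*

### 1.1 Our Contributions

Define
$$\Phi(\Lambda,B)=d+d\sqrt{\Lambda}+d^{2/3}(B\Lambda K)^{1/3}+\sqrt{dBK}.$$
We show that the minimax regret is $\tilde\Theta(\min\{K,\Phi(\Lambda,B)\})$ whenever $\max\{B,\Lambda\}\ge1$. The upper bound holds for all $B$ and $\Lambda$. It is attained by a deterministic algorithm, FLOR, which adapts to the realized $\Lambda$. No algorithm can attain this rate for every $B$ without information about $B$. Table 1 compares the results.

**Table 1.** Dynamic regret for linear bandits. Logarithms and terms that do not involve $B$ are omitted.

| Result | Regret | Decision sets | Variance input |
|---|---|---|---|
| Wang et al. (2023) | $d^{3/4}B^{1/4}K^{3/4}$ | Changing | N/A |
| Wei and Luo (2021) | $dB^{1/3}K^{2/3}$ | Fixed | N/A |
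| Hu et al. (2026) | $\mathrm{poly}(d)\,B^{1/3}K^{2/3}$ | Changing | N/A |
| Restarted WeightedOFUL+ (Wang et al., 2025) | $d^{7/8}(B\Lambda)^{1/4}K^{1/2}+d^{5/6}B^{1/3}K^{2/3}$ | Changing | Each variance and $\Lambda$ |
| Restarted SAVE+ (Wang et al., 2025) | $d^{4/5}B^{1/5}(\Lambda K)^{2/5}+d^{2/3}B^{1/3}K^{2/3}$ | Changing | $\Lambda$ |
| **FLOR (Theorem 2.2)** | $d^{2/3}(B\Lambda K)^{1/3}+\sqrt{dBK}$ | Changing | None |
| **Lower bound (Theorem 2.3)** | $d^{2/3}(B\Lambda K)^{1/3}+\sqrt{dBK}$ | Fixed | $\Lambda$ may be known |

The upper bound has three ingredients.

- **Equalized uncertainty with a floor.** As in SAVE, each layer reweights its observations to a common elliptical norm $\rho$. We also keep the layer's uncertainty matrix above $\rho^2I/4$. This does not change the order of the number of observations the layer needs. It ensures that a drift of length $D$ changes the layer's predictions by only $O(D)$.
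- **A Freedman-type inequality for a moving target.** Its radius is computed from one-step prediction residuals. It remains valid however these residuals are split between noise and drift.
- **Self-tuned restarts.** The length of each block is the accumulated confidence cost divided by $B$. This balances estimation against drift without knowledge of $\Lambda$.

We then apply these ingredients to linear mixture MDPs with drifting transitions. The resulting bound extends the horizon-free, variance-dependent guarantee of Zhao et al. (2023), in expectation, to $B>0$.

### 1.2 Related Work

**Non-stationary linear bandits.** Cheung et al. (2019), Russac et al. (2019) and Zhao et al. (2020) used sliding windows, discounting and restarts. Zhao and Zhang (2021) identified a gap in the shared bias analysis, and the corrected bounds scale as $K^{3/4}$. Wei and Luo (2021) obtained $K^{2/3}$ for a fixed decision set without knowing $B$. Hu et al. (2026) obtained $K^{2/3}$ for changing sets by treating drift as misspecification. These bounds do not adapt to the variance.

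**Variance-dependent regret.** In the stationary case, Zhou et al. (2021) and Zhou and Gu (2022) treat observed variances. Zhang et al. (2021) and Zhao et al. (2023) treat unknown ones. Under drift, Wang et al. (2025) is the closest work. Wei et al. (2016) and Zhang (2026) study finitely many independent arms, including the cost of monitoring apparently inferior arms.

**Layers and tracking filters.** Layered exploration goes back to Auer (2002), and Takemura et al. (2021) showed that it tolerates unknown misspecification. We take from Zhao et al. (2023) the equalizing weights, the use of residuals in the radius, and the minimum over layers. Sending an observation to its first uncertain layer also appears in He et al. (2021). Keeping a least-squares covariance from collapsing is classical in adaptive filtering (Goodwin and Sin, 1984) and is used in non-stationary regression (Moroshko et al., 2015). Here the floor is matched to the common norm of each layer.

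**Non-stationary RL with linear structure.** Touati and Vincent (2020), Zhong et al. (2021) and Wei and Luo (2021) give dynamic regret bounds for MDPs with linear structure. Their bounds do not decrease with the variance of the transitions.

**Notation.** We write $\|x\|_P=\sqrt{x^\top Px}$ and let $[u]_{[0,1]}$ be the projection of $u$ onto $[0,1]$. The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides logarithmic factors.

## 2 Variance-Aware Learning for Drifting Linear Bandits

### 2.1 Problem Setup

In round $k\in\{1,\dots,K\}$, the environment chooses a hidden parameter $\theta_k$ and a finite decision set $\mathcal A_k$, both in the Euclidean unit ball of $\mathbb R^d$. These choices may depend on the past. The learner sees $\mathcal A_k$, plays $a_k\in\mathcal A_k$ and observes $y_k=\langle a_k,\theta_k\rangle+\epsilon_k$.

Let $\mathcal G_k$ contain everything up to and including the choice of $a_k$. We assume that, almost surely,
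$$|\epsilon_k|\le1,\qquad \mathbb E[\epsilon_k\mid\mathcal G_k]=0,\qquad \sum_{k<K}\|\theta_{k+1}-\theta_k\|_2\le B.$$
The total variance is $\Lambda=\sum_k\mathbb E[\epsilon_k^2\mid\mathcal G_k]$. It may be random and may depend on the actions. The learner knows $K$ and $B$, and its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big(\max_{a\in\mathcal A_k}\langle a,\theta_k\rangle-\langle a_k,\theta_k\rangle\Big).$$

### 2.2 Technical Challenges

The first difficulty is that regression can amplify drift. A layer of SAVE with common norm $\rho$ holds $n=\tilde O(d/\rho^2)$ observations. If the parameter moves by $D$, the Cauchy–Schwarz bound on the prediction bias is $\rho\sqrt n\,D=\tilde O(\sqrt d\,D)$. This effectively replaces $B$ by $\sqrt d\,B$, which is too large for the minimax rate.

The second difficulty is deciding when to restart. The best block length depends on $\Lambda$, and residuals do not separate noise from drift. Tuning each block to its own noise level is also unsafe, because the environment can spend all its drift in the longest block.

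### 2.3 A Freedman-Type Inequality for a Moving Target

Fix $\rho\in(0,1/2]$ and $M\ge1$. A **$\rho$-filter** has a state $(\hat\theta,P,S)$, initially $(0,(M/\rho)^2I,0)$. It may *accept* an observation $(a,y)$ only if $\|a\|_P>\rho$. It then sets
$$w=\rho/\|a\|_P,\qquad x=wa,\qquad z=w\big(y-\langle a,\hat\theta\rangle\big)$$
and performs the simultaneous updates
$$\hat\theta\leftarrow\hat\theta+\frac{zPx}{1+\rho^2},\qquad P\leftarrow P-\frac{Pxx^\top P}{1+\rho^2}+\frac{\rho^4}{8}xx^\top,\qquad S\leftarrow S+z^2. \tag{2.1}$$
Without the last term in the update of $P$, this is the weighted ridge regression of one SAVE layer. That term creates the floor.

**Theorem 2.1.** Let $(\mathcal G_t)$ be a filtration. For $t\le N$, suppose that $\theta_t$, $a_t$ and the acceptance indicator $I_t$ are $\mathcal G_t$-measurable, with $\|\theta_1\|_2\le M$ and $\|a_t\|_2\le1$. Let $y_t=\langle a_t,\theta_t\rangle+\epsilon_t$, where $\epsilon_t$ is $\mathcal G_{t+1}$-measurable, $|\epsilon_t|\le1$ and $\mathbb E[\epsilon_t\mid\mathcal G_t]=0$. Write $(\hat\theta_t,P_t,S_t)$ for the state before step $t$, and let $D_t=\sum_{i<t}\|\theta_{i+1}-\theta_i\|_2$.

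(a) For all $t$, $P_t\succeq\rho^2I/4$ and $P_{t+1}\succeq P_t/(1+\rho^2)$. At most $3d\rho^{-2}\log(4M^2/\rho^4)$ observations are accepted.

(b) For all $t$,
$$\sqrt{S_{t+1}}\le\frac98\bigg(\Big(\rho^2+\sum_{i\le t}I_i\epsilon_i^2\Big)^{1/2}+\frac{2D_t}{\rho}\bigg).$$

(c) For any $\iota\ge1$, with probability at least $1-5Ne^{-\iota}$, every $t\le N$ satisfies
$$\|\hat\theta_t-\theta_t\|_{P_t^{-1}}\le5\rho\sqrt{\iota(S_t+4\iota)}+\frac{2D_t}{\rho}.$$

We use a filter to predict only at vectors with $\|a\|_P\le2\rho$. At such a vector, the drift term in (c) contributes at most $4D_t$ to the prediction error, whatever the values of $d$ and $\rho$.

### 2.4 The Proposed Algorithm

To reuse the construction in Section 3, we allow up to $H$ observations per round and parameters of norm at most $M$. For bandits, $H=M=1$. Set $N=KH$ and $\iota=\log(6N^3/\delta)$.

**Layers.** Within a block of rounds, layer $\ell\in\{1,\dots,L\}$ is a $2^{-\ell}$-filter with state $(\hat\theta_\ell,P_\ell,S_\ell)$. To *feed* an observation $(a,y)$, we find the first $\ell$ with $\|a\|_{P_\ell}>2^{-\ell}$ and let only that layer accept it. This $\ell$ is the *level* of the observation. If there is no such layer, the level is $L+1$ and the observation is discarded.

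**Index.** At the start of round $k$, compute
$$\beta=5\sqrt{\iota\Big(\sum_{\ell=1}^LS_\ell+4\iota\Big)},$$
$$U_k(a)=\min\Big(\{1\}\cup\big\{\langle a,\hat\theta_\ell\rangle+2\cdot4^{-\ell}\beta:\ \|a\|_{P_\ell}\le2\cdot2^{-\ell}\big\}\Big). \tag{2.2}$$
The index has no bonus for drift. Every prediction it uses has the same bound on its drift error, so the learner need not know how much drift falls in the current block.

> **Algorithm 1: Floored Layers with Optimism and Restarts (FLOR)**
>
> Input: $K$, $B$, $\delta$. Set $G_0=d$. For $j=1,2,\dots$, until $K$ rounds have been played:
>
> 1. Let $T_j$ be the smaller of $\lceil G_{j-1}/(HB)\rceil$ and the number of remaining rounds. If $B=0$, let $T_1=K$.
> 2. Start $L$ new layers, where $L$ is the least positive integer with $4^Ld\ge HT_j$.
> 3. In each of the next $T_j$ rounds, play $a_k\in\arg\max_{a\in\mathcal A_k}U_k(a)$ and feed $(a_k,y_k)$.
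> 4. Let $\beta_j$ be the value of $\beta$ after the last update of the block. Set $G_j=G_{j-1}+d\beta_j$.

**Restarts.** Up to logarithms, $G_j$ bounds the estimation cost of the first $j$ blocks. Step 1 ensures that spending the whole drift budget in the next block would cause regret $O(G_{j-1}+HB)$.

**Computational complexity.** The update (2.1) has rank two and needs no matrix inversion. Round $k$ takes $O(|\mathcal A_k|Ld^2)$ operations, and the memory is $O(Ld^2)$, where $L=O(\log 2K)$.

### 2.5 Regret Bounds

**Theorem 2.2.** For every $B\ge0$ and $\delta\in(0,1]$, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\le C\log^4(2K/\delta)\Big(d+d\sqrt{\Lambda}+d^{2/3}(B\Lambda K)^{1/3}+\sqrt{dBK}\Big).$$

**Theorem 2.3.** Let $d\ge2$, $B\ge0$, $0\le\Lambda_0\le K$ and $\max\{B,\Lambda_0\}\ge1$. For every learner, even one that knows $B$ and $\Lambda_0$, there is an instance with a fixed decision set, path length at most $B$ and $\Lambda\le\Lambda_0$ almost surely, on which
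$$\mathbb E[\mathrm{Regret}(K)]\ge c\min\{K,\Phi(\Lambda_0,B)\}.$$

**Remark 2.4.** Regret never exceeds $2K$, so the two theorems with $\delta=1/K$ determine the minimax rate. Adaptive decision sets and unknown total variance cost only logarithmic factors. For $B=1$, $\Lambda=O(1)$ and $K\ge d$, the rate is $\tilde\Theta(\sqrt{dK})$, while the earlier bounds in Table 1 are at least of order $K^{2/3}$.

The next statement is a version of the exploration–detection trade-off of Garivier and Moulines (2011); see also Zhang (2026). It shows that a learner with no information about $B$ cannot attain our rate at both $B=0$ and $B=1$.

**Proposition 2.5.** Let $r\ge d\ge2$. If a learner has expected regret at most $r$ on every stationary noiseless instance, then it has expected regret at least $\frac18\lfloor dK/(128r)\rfloor$ on some noiseless instance with path length at most $1$.

## 3 Variance-Aware Learning for Drifting Linear Mixture MDPs

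### 3.1 Problem Setup

There are $K$ episodes of length $H$. The state and action spaces are finite, and the regret bounds do not depend on their sizes. As in Ayoub et al. (2020), the learner knows a feature map $\phi$. For every $V$ with values in $[0,1]$, the vector $\phi_V(s,a)=\sum_{s'}\phi(s'\mid s,a)V(s')$ has Euclidean norm at most $1$.

Before episode $k$, the environment adaptively chooses:

- a hidden transition kernel $\mathbb P_k(s'\mid s,a)=\langle\phi(s'\mid s,a),\theta_k\rangle$, with $\|\theta_k\|_2\le M$;
- a reward function $r_k\ge0$ and an initial state $s_1^k$, both of which are revealed.

The path length of $(\theta_k)$ is at most $B$. The learner knows $B$ and $M\ge1$. Let $V^\pi_{k,h}$ and $V^*_{k,h}$ be the value of policy $\pi$ and the optimal value from stage $h$ of episode $k$. We assume $V^*_{k,h}\le1$, which holds if the total reward of every trajectory is at most $1$.

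Write $\mathbb V_kV=\mathbb P_k(V^2)-(\mathbb P_kV)^2$. If the learner follows policy $\pi_k$ in episode $k$, define
$$\mathrm{Regret}(K)=\sum_{k=1}^K(V^*_{k,1}-V^{\pi_k}_{k,1})(s_1^k),\qquad \Lambda^*=\mathbb E\sum_{k=1}^K\sum_{h=1}^H[\mathbb V_kV^*_{k,h+1}](s_h^k,a_h^k).$$

### 3.2 The Proposed Algorithm

> **Algorithm 2: UCRL-FLOR**
>
> Run Algorithm 1 with episodes as rounds and $\delta=1/(KH)$. In Step 3, handle episode $k$ as follows.
>
> 1. Fix the index $U_k$ and set $V_{k,H+1}=0$. For $h=H,\dots,1$, set
> $$Q_{k,h}(s,a)=\big[r_k(s,a)+U_k(\phi_{V_{k,h+1}}(s,a))\big]_{[0,1]},\qquad V_{k,h}(s)=\max_aQ_{k,h}(s,a).$$
> 2. Follow the greedy policy $\pi_k$. At stage $h$, feed $\big(\phi_{V_{k,h+1}}(s_h^k,a_h^k),\,V_{k,h+1}(s_{h+1}^k)\big)$.
> 3. Once some layer $\ell$ has accepted $4^\ell$ observations in this episode, feed nothing more until the next episode.

The last rule keeps the uncertainty used for planning within a constant factor of the uncertainty used to assign levels.

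### 3.3 Regret Bounds

**Theorem 3.1.** Algorithm 2 satisfies
$$\mathbb E[\mathrm{Regret}(K)]=\tilde O\Big(d^2+d\sqrt{\Lambda^*}+d^{2/3}(HB\Lambda^*K)^{1/3}+d\sqrt{HBK}\Big).$$

**Corollary 3.2.** Algorithm 2 satisfies $\mathbb E[\mathrm{Regret}(K)]=\tilde O\big(d\sqrt K+d^{2/3}(HB)^{1/3}K^{2/3}\big)$.

**Remark 3.3.** The product $HB$ appears because a change of parameter affects all $H$ transitions of an episode. At $B=0$, Theorem 3.1 has the same form as the bound of Zhao et al. (2023). When $\Lambda^*$ is bounded, the dependence on $K$ improves from $K^{2/3}$ to $\sqrt K$.

## 4 Conclusion and Future Work

We determined the minimax dynamic regret of linear contextual bandits in terms of dimension, number of rounds, drift and total variance, and attained it efficiently with unknown variances. The same estimator gives a variance-dependent bound for drifting linear mixture MDPs.

Three questions remain. Our lower bound does not cover the case where both $B$ and $\Lambda$ are below $1$. Proposition 2.5 does not rule out adaptation to an unknown $B\ge1$. Finally, we have not proved a matching lower bound for Theorem 3.1.

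## Appendix A: Proof of Theorem 2.1

Consider one accepted observation, and let primes denote the updated state. Put $\gamma=\rho^2/4$, $\eta=w\epsilon$ and $e=\hat\theta-\theta$. Since $w\le1$,
$$\|x\|_2\le1,\qquad x^\top Px=\rho^2,\qquad|\eta|\le|\epsilon|\le1,\qquad z=\eta-\langle x,e\rangle.$$
By the Sherman–Morrison formula,
$$P^+:=(P^{-1}+xx^\top)^{-1}=P-\frac{Pxx^\top P}{1+\rho^2},\qquad P'=P^++2\gamma^2xx^\top,\qquad\hat\theta'=\hat\theta+zP^+x.$$

**Part (a).** For any $F\succeq0$, Cauchy–Schwarz gives $Fxx^\top F\preceq(x^\top Fx)F$. Taking $F=P$ shows that $P'\succeq P^+\succeq P/(1+\rho^2)$.

Now suppose that $F:=P-\gamma I\succeq0$, which holds initially. Since $Px=Fx+\gamma x$ and $2x^\top Fx\le2\rho^2\le1$,
$$Pxx^\top P\preceq2Fxx^\top F+2\gamma^2xx^\top\preceq F+2\gamma^2xx^\top.$$
Hence $P'\succeq P-F=\gamma I$, and the floor holds by induction.

Using the floor and the matrix determinant lemma,
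$$\frac{\det P'}{\det P}=\frac{1+2\gamma^2x^\top(P^{-1}+xx^\top)x}{1+\rho^2}\le\frac{1+2\gamma+2\gamma^2}{1+\rho^2}.$$
Since $\rho\le1/2$, each acceptance lowers $\log\det P$ by at least $\frac78\rho^2-\frac{17}{32}\rho^2\ge\rho^2/3$. This quantity starts at $d\log(M^2/\rho^2)$ and is never below $d\log(\rho^2/4)$. The bound on the number of acceptances follows.

**Part (b).** Let $A=I-P^+xx^\top$, so that $\hat\theta'-\theta=e+zP^+x=Ae+\eta P^+x$. Since $(P')^{-1}\preceq P^{-1}+xx^\top$,
$$\begin{aligned}\|Ae+\eta P^+x\|^2_{(P')^{-1}}&\le\|e\|_{P^{-1}}^2+\langle x,e\rangle^2+2z\langle x,e\rangle+\frac{\rho^2z^2}{1+\rho^2}\\&=\|e\|^2_{P^{-1}}+\eta^2-\frac{z^2}{1+\rho^2}.\end{aligned} \tag{A.1}$$

Consider the potential
$$E=\Big(\|\hat\theta-\theta\|^2_{P^{-1}}+\frac S{1+\rho^2}\Big)^{1/2}.$$
Initially $E\le\rho$. By (A.1), an acceptance raises $E^2$ by at most $\epsilon^2$. By the floor, moving $\theta$ by a vector $v$ raises $E$ by at most $\|v\|_{P^{-1}}\le2\|v\|_2/\rho$.

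For $p,q\ge0$ we have $\sqrt{(p+q)^2+\epsilon^2}\le\sqrt{p^2+\epsilon^2}+q$. By induction, just after the update at step $t$,
$$E\le\Big(\rho^2+\sum_{i\le t}I_i\epsilon_i^2\Big)^{1/2}+2D_t/\rho.$$
Part (b) follows because $\sqrt{1+\rho^2}\le9/8$.

**Part (c).** Inequality (A.1) holds for arbitrary $e$ and $\eta$, with $z=\eta-\langle x,e\rangle$. Taking first $\eta=0$ and then $(e,\eta)=(0,1)$ gives
$$\|Ae\|_{(P')^{-1}}\le\|e\|_{P^{-1}},\qquad\|P^+x\|_{(P')^{-1}}\le\rho. \tag{A.2}$$
On steps without an acceptance, set $x_t=0$, $\eta_t=z_t=0$, $P_t^+=P_t$ and $A_t=I$. Then (A.2) holds at every step.

Write $\hat\theta_t-\theta_t=m_t+b_t$, where $m_1=0$, $b_1=-\theta_1$ and
$$m_{t+1}=A_tm_t+\eta_tP_t^+x_t,\qquad b_{t+1}=A_tb_t-(\theta_{t+1}-\theta_t).$$

*The drift.* By (A.2) and the floor,
$$\|b_t\|_{P_t^{-1}}\le\rho+2D_t/\rho. \tag{A.3}$$

*The noise.* We use the hyperbolic cosine method of Pinelis (1994). Fix $\mu\in(0,1]$ and let
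$$u=\frac\mu\rho P_{t+1}^{-1/2}A_tm_t,\qquad g=\frac\mu\rho P_{t+1}^{-1/2}P_t^+x_t,\qquad f(s)=\cosh\|u+sg\|_2.$$
The vectors $u$ and $g$ are $\mathcal G_t$-measurable, because $P_{t+1}$ does not depend on $\epsilon_t$. By (A.2), $\|g\|_2\le\mu$ and $\|u\|_2\le\mu\|m_t\|_{P_t^{-1}}/\rho$.

At a point of norm $r$, the Hessian of $\cosh\|\cdot\|_2$ has eigenvalues $\cosh r$ and $(\sinh r)/r\le\cosh r$. Thus $f''(s)\le\mu^2f(s)\le\mu^2e^{|s|}f(0)$. Since $e^s-1-s\le s^2$ on $[0,1]$, Taylor's formula gives
$$\mathbb E[f(\eta_t)\mid\mathcal G_t]\le f(0)\big(1+\mu^2\mathbb E[\eta_t^2\mid\mathcal G_t]\big).$$

Let $v_t=\sum_{i<t}\mathbb E[\eta_i^2\mid\mathcal G_i]\le N$. We have shown that $\cosh(\mu\|m_t\|_{P_t^{-1}}/\rho)\,e^{-\mu^2v_t}$ is a supermartingale starting at $1$. By Lemma D.1, with probability at least $1-2e^{-\iota}$,
$$\|m_t\|_{P_t^{-1}}\le\rho(\mu v_t+\iota/\mu)\quad\text{for all }t.$$
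Take a union bound over $\mu=2^{-i}$ with $0\le i\le1+\frac12\log_2N$. If $v_t\le\iota$, use $\mu=1$. Otherwise use the grid point in $(\frac12\sqrt{\iota/v_t},\sqrt{\iota/v_t}\,]$. In both cases,
$$\|m_t\|_{P_t^{-1}}\le3\rho\sqrt{\iota\max\{v_t,\iota\}}. \tag{A.4}$$

*The variance.* Let $q_t$ be the projection of $\langle x_t,\hat\theta_t-\theta_t\rangle$ onto $[-1,1]$, and put $X_t=(\eta_t-q_t)^2/4\in[0,1]$. Then $X_t\le z_t^2/4$. Since $q_t$ is $\mathcal G_t$-measurable, $\mathbb E[X_t\mid\mathcal G_t]\ge\mathbb E[\eta_t^2\mid\mathcal G_t]/4$. By Lemma D.2, with probability at least $1-e^{-\iota}$,
$$v_t\le2S_t+8\iota\quad\text{for all }t. \tag{A.5}$$

Combining (A.3)–(A.5),
$$\|\hat\theta_t-\theta_t\|_{P_t^{-1}}\le3\sqrt2\,\rho\sqrt{\iota(S_t+4\iota)}+\rho+2D_t/\rho.$$
This implies (c), since $\sqrt{\iota(S_t+4\iota)}\ge2$. The failure probability is at most $(5+\log_2N)e^{-\iota}\le5Ne^{-\iota}$. ∎

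## Appendix B: Proofs from Section 2

### B.1 Proof of Theorem 2.2

The three lemmas in this subsection apply to both algorithms. In both, each observation has a feature of norm at most $1$, a conditional mean $\langle a,\theta_k\rangle\in[-1,1]$, and noise bounded by $1$.

Let $D_j$ now denote the path length within block $j$, so that $\sum_jD_j\le B$. Let $Z_j$ be the sum of squared noises of the observations fed in that block. Put
$$Z=\sum_jZ_j,\qquad\bar B=HB,\qquad\bar L=1+\lfloor\log_4N\rfloor,\qquad\Gamma=1+3\bar L\log\big(4M^216^{\bar L}\big).$$

Each block has at most $\bar L$ layers, so at most $N^2$ filters are started. Apply Theorem 2.1(c) to each, conditionally on the history at its start. The event $\mathcal E$ that all these bounds hold has probability at least $1-5\delta/6$.

**Lemma B.1.** On $\mathcal E$, the following hold in each round $k$ of block $j$.

1. If $\langle a,\theta_k\rangle\le1$, then $U_k(a)\ge\langle a,\theta_k\rangle-4D_j$.
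2. If $a$ is fed in round $k$ and has level $\ell$, then $U_k(a)\le\langle a,\theta_k\rangle+16\cdot4^{-\ell}\beta_j+4D_j$.

*Proof.* Use the states and the value of $\beta$ at the start of the round. If layer $i$ takes part in the minimum (2.2), then Cauchy–Schwarz gives
$$|\langle a,\hat\theta_i-\theta_k\rangle|\le2\cdot2^{-i}\big(2^{-i}\beta+2\cdot2^iD_j\big)=2\cdot4^{-i}\beta+4D_j. \tag{B.1}$$
This proves the first claim.

For $\ell=1$, the second claim holds because $U_k(a)-\langle a,\theta_k\rangle\le2$ and $\beta_j\ge1$. For $\ell\ge2$, let $i=\ell-1$. When $a$ is fed, its norm in layer $i$ is at most $2^{-i}$. That layer has accepted fewer than $4^i$ observations earlier in the round. By Theorem 2.1(a), the squared norm at the start of the round was larger by a factor of at most $(1+4^{-i})^{4^i}<4$. So layer $i$ takes part in (2.2). The claim follows from (B.1) and $\beta\le\beta_j$. ∎

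**Lemma B.2.** In each block, the sum of $4^{-\mathrm{level}}$ over all fed observations is at most $d\Gamma$.

*Proof.* By Theorem 2.1(a), level $\ell\le L$ contributes at most $3d\log(4M^216^\ell)$. Level $L+1$ contributes at most $HT_j4^{-L-1}\le d$. ∎

**Lemma B.3.** If $d\bar B\le K$, then almost surely
$$Y:=\sum_j\big(17\Gamma d\beta_j+8HT_jD_j\big)\le C\Gamma\iota^2\,\Phi(Z,\bar B).$$

*Proof.* Let $G$ be the final value of $G_j$. If $B>0$, then $HT_j\le G/B+H$. If $B=0$, then every $D_j$ is zero. In both cases,
$$Y\le17\Gamma G+8G+8\bar B.$$
Since $d\bar B\le\sqrt{d\bar BK}$, it suffices to bound $G$.

Apply Theorem 2.1(b) to the layers at the end of block $j$. Each observation is accepted by at most one layer, so Minkowski's inequality gives
$$\Big(\sum_\ell S_\ell\Big)^{1/2}\le\frac98\bigg(\sqrt{\tfrac13+Z_j}+2D_j\Big(\sum_{\ell\le L}4^\ell\Big)^{1/2}\bigg)\le1+2\sqrt{Z_j}+3\cdot2^LD_j.$$
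The choice of $L$ ensures $2^L\le2+2\sqrt{HT_j/d}$. Hence
$$\beta_j\le30\iota\Big(1+\sqrt{Z_j}+\big(1+\sqrt{HT_j/d}\big)D_j\Big). \tag{B.2}$$
The drift terms in (B.2) satisfy
$$d\sum_j\big(1+\sqrt{HT_j/d}\big)D_j\le dB+\sqrt{dBG}+B\sqrt{dH}\le2d\bar B+\sqrt{d\bar BG}. \tag{B.3}$$

Let $j_0$ be the first index with $G_{j_0}>G/2$. We have $j_0\ge1$ because $\beta_1\ge1$. If $B>0$, each block after $j_0$, except possibly the last, has length at least $G/(2\bar B)$. So the number $m$ of blocks with index at least $j_0$ satisfies
$$m\le2+2\bar BK/G.$$
This also holds for $B=0$.

By the choice of $j_0$, we have $G/2\le d\sum_{j\ge j_0}\beta_j$. Insert (B.2) and (B.3), and use $\sum_{j\ge j_0}\sqrt{Z_j}\le\sqrt{mZ}$. This gives
$$G\le60\iota\bigg(2d+\frac{2d\bar BK}G+d\sqrt{2Z}+d\sqrt{\frac{2\bar BKZ}G}+2d\bar B+\sqrt{d\bar BG}\bigg).$$
One of the six terms is at least $G/(360\iota)$. Solving for $G$ in each case,
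$$G\le C\iota^2\Big(d+\sqrt{d\bar BK}+d\sqrt Z+d^{2/3}(\bar BZK)^{1/3}+d\bar B\Big).$$
The last term is at most $\sqrt{d\bar BK}$. ∎

*Proof of Theorem 2.2.* If $dB>K$, then $\mathrm{Regret}(K)\le2K\le2\sqrt{dBK}$. So assume $dB\le K$, and work on $\mathcal E$.

Let $a_k^*$ be optimal in round $k$ of block $j$, and let $\ell$ be the level of $a_k$. By Lemma B.1,
$$\langle a_k^*,\theta_k\rangle\le U_k(a_k^*)+4D_j\le U_k(a_k)+4D_j\le\langle a_k,\theta_k\rangle+16\cdot4^{-\ell}\beta_j+8D_j.$$
Summing and applying Lemmas B.2 and B.3 gives $\mathrm{Regret}(K)\le Y\le C\Gamma\iota^2\Phi(Z,B)$.

It remains to replace $Z$ by $\Lambda$. By Lemma D.2, $Z\le2\Lambda+\iota$ except with probability $e^{-\iota}\le\delta/6$. In the case analysis of Lemma B.3, the two terms containing $Z$ carry only the factors $\iota$ and $\iota^{2/3}$. Substituting $Z\le2\iota(\Lambda+1)$ there therefore gives $Y\le C\Gamma\iota^2\Phi(\Lambda+1,B)$. Finally,
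$$d^{2/3}(BK)^{1/3}=d^{1/3}\big(\sqrt{dBK}\big)^{2/3}\le d+\sqrt{dBK},$$
so $\Phi(\Lambda+1,B)\le3\Phi(\Lambda,B)$. Since $\Gamma\iota^2=O(\log^4(2K/\delta))$, the theorem follows. ∎

### B.2 Proofs of Theorem 2.3 and Proposition 2.5

We lower-bound the regret under a distribution over instances. The first construction is a block version of the hypercube argument, as in Cheung et al. (2019), with bounded noise of small variance.

**Lemma B.4.** For $0<\Lambda_0\le K$ and $B\ge0$, every learner has an admissible instance with expected regret at least
$$\tfrac12\min\Big\{K,\ \tfrac17\max\big\{d\sqrt{\Lambda_0},\,d^{2/3}(B\Lambda_0K)^{1/3}\big\}\Big\}.$$

*Proof.* Define $\Delta\in(0,1]$ so that the displayed quantity equals $K\Delta/2$. Put
$$\sigma=\sqrt{\Lambda_0/K},\qquad T=1+\big\lfloor(d\sigma/(7\Delta))^2\big\rfloor.$$
The decision set is $\{\pm1/\sqrt d\}^d$. Every $T$ rounds, draw the parameter independently and uniformly from $\{\pm\Delta/\sqrt d\}^d$. The noises are independent copies of $\sigma\xi$, where $\xi$ has density $p(u)=\cos^2(\pi u/2)$ on $[-1,1]$. Thus $\Lambda\le\Lambda_0$.

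If $K\Delta\le d\sqrt{\Lambda_0}/7$, then $T\ge K$ and there is no drift. Otherwise $K\Delta\le d^{2/3}(B\Lambda_0K)^{1/3}/7$, and the path length is at most
$$\frac{2\Delta K}T\le\frac{98\Delta^3K^2}{d^2\Lambda_0}\le B.$$

The function $\sqrt p$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. So the Hellinger affinity between $p$ and its shift by $s$ is at least $1-\pi^2s^2/8$. Flipping one sign of the parameter shifts the standardized reward of every action by $s=2\Delta/(d\sigma)$ in absolute value.

Condition on the history before a block and on all signs but one. Each action in the block depends on at most $T-1$ rewards from that block. Integrating one observation at a time, the affinity between the two possible laws of the history is at least $1-(T-1)\pi^2s^2/8$. Their total variation distance is therefore at most $\pi s\sqrt{T-1}/2\le\pi/7<1/2$.

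So each coordinate of each action has the wrong sign with probability at least $1/4$. A wrong sign costs $2\Delta/d$, and the expected regret per round is at least $\Delta/2$. ∎

The second construction hides a temporary improvement in an inferior arm. Fix $b\in(0,1]$, an epoch of $T$ rounds, and an integer $n$ with $1/b\le n\le T$. Mark $q=\lfloor T/n\rfloor$ disjoint windows of length $n$. The actions are the basis vectors $e_1,\dots,e_d$.

- In the *base case*, the parameter is $be_1/4$ and there is no noise.
- In *alternative* $(i,s)$, where $i\ge2$, the mean of arm $i$ is raised to $b/2$ during window $s$. If $b=1$, there is still no noise. If $b<1$, the first $\lfloor2/b\rfloor$ pulls of that arm in the window return independent Bernoulli$(b/2)$ rewards, and all other rewards are noiseless.

An alternative uses path length at most $b$, including the return to the base parameter. Its total variance is at most $1$, and is zero if $b=1$.

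**Lemma B.5.** Condition on any history before the epoch. Let $R_0$ be the expected regret in the epoch in the base case. Let $R_1$ be its average over the alternatives. Then $R_0\ge dT/(64n)$ or $R_1\ge bn/8$.

*Proof.* Fix the learner's random seed. Let $N_{i,s}$ be the number of pulls of arm $i$ in window $s$ in the base case.

Under alternative $(i,s)$, the run agrees with the base run through that window if these $N_{i,s}$ pulls all return zero. This has probability at least $(1-bN_{i,s})_+$. Every other pull in the window costs at least $b/4$. Since $bn\ge1$, the expected regret is at least
$$\frac b4(n-N_{i,s})(1-bN_{i,s})_+\ge\frac{bn}4(1-2bN_{i,s}).$$
We also have $R_0\ge\frac b4\sum_{i,s}\mathbb EN_{i,s}$, and there are $(d-1)q\ge dT/(4n)$ alternatives. Averaging over the seed and the alternatives gives
$$R_1\ge\frac{bn}4\Big(1-\frac{32nR_0}{dT}\Big),$$
which implies the claim. ∎

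*Proof of Theorem 2.3.* It suffices to prove the bound for each of the four terms of $\Phi$, truncated at $K$. Lemma B.4 covers the two terms involving $\Lambda_0$. The term $\min\{K,d\}$ is at most $d\sqrt{\Lambda_0}$ if $\Lambda_0\ge1$, and at most $\sqrt{dBK}$ if $B\ge1$. So only $\sqrt{dBK}$ remains.

Suppose $bT\ge1$, and take $n=\min\{T,\lceil\sqrt{dT/b}\,\rceil\}$, which is at least $1/b$. Choose the base case with probability $1/2$, and otherwise choose a uniform alternative. By Lemma B.5, the expected regret of the epoch is at least
$$\tfrac1{256}\min\{bT,\sqrt{dbT}\}. \tag{B.4}$$

If $B\ge1$, take $b=1$ and use $m=\lfloor\min\{B,K\}\rfloor$ independent epochs of length $T=\lfloor K/m\rfloor$. Use the base parameter in any leftover rounds. The instance is noiseless and has path length at most $B$. Summing (B.4) gives $c\min\{K,\sqrt{dBK}\}$.

If $B<1$, then $\Lambda_0\ge1$. When $BK<d$, we have $\sqrt{dBK}\le d\sqrt{\Lambda_0}$, and Lemma B.4 suffices. When $BK\ge d$, use one epoch with $b=B$ and $T=K$. Then (B.4) equals $\sqrt{dBK}/256$. ∎

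*Proof of Proposition 2.5.* Let $n=\lfloor dK/(128r)\rfloor\le K$. There is nothing to prove if $n=0$. Otherwise apply Lemma B.5 with $b=1$ and $T=K$. Since $R_0\le r<dK/(64n)$, we obtain $R_1\ge n/8$. ∎

## Appendix C: Proofs from Section 3

Let $\tau_k\le H$ be the number of observations fed in episode $k$. The event $\{h\le\tau_k\}$ is determined before stage $h$. Define
$$\alpha_k=\max_{s,\ h\le H+1}(V^*_{k,h}-V_{k,h})(s)\in[0,1],$$
$$g_{k,h}=\big(V_{k,h}(s_h^k)-r_k(s_h^k,a_h^k)-[\mathbb P_kV_{k,h+1}](s_h^k,a_h^k)\big)_+\in[0,1],$$
$$X=\sum_{k=1}^K\Big(\alpha_k+\mathbf 1\{\tau_k<H\}+\sum_{h\le\tau_k}g_{k,h}\Big)\le3N.$$
Here $\alpha_k$ measures the failure of optimism and is determined at the start of the episode. Let $\mathbb E_k$ be expectation conditional on everything up to that time.

**Lemma C.1.** On $\mathcal E$, we have $X\le Y$.

*Proof.* Let episode $k$ lie in block $j$. Backward induction with Lemma B.1(1) gives
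$$V^*_{k,h}\le V_{k,h}+4(H-h+1)D_j.$$
The truncation in $Q_{k,h}$ preserves this inequality because $V^*_{k,h}\le1$. Thus $\alpha_k\le4HD_j$.

Since $r_k+\mathbb P_kV_{k,h+1}\ge0$, Lemma B.1(2) gives $g_{k,h}\le16\cdot4^{-\ell}\beta_j+4D_j$ for a fed observation of level $\ell$.

An episode with $\tau_k<H$ contributes at least $1$ to the sum in Lemma B.2. So each block has at most $d\Gamma\le d\Gamma\beta_j$ such episodes. Summing the three bounds and using Lemma B.2 proves the claim. ∎

**Lemma C.2.** We have $\mathbb E[\mathrm{Regret}(K)]\le\mathbb EX$ and $\mathbb EZ\le2\Lambda^*+8\,\mathbb EX$.

*Proof.* Telescoping the Bellman equation of $\pi_k$ up to $\tau_k$ gives
$$(V_{k,1}-V^{\pi_k}_{k,1})(s_1^k)\le\mathbb E_k\Big[\sum_{h\le\tau_k}g_{k,h}+(V_{k,\tau_k+1}-V^{\pi_k}_{k,\tau_k+1})(s^k_{\tau_k+1})\Big].$$
The last term is at most $\mathbf 1\{\tau_k<H\}$. Adding $\alpha_k$ and summing over $k$ proves the first claim.

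For the second claim, let $W_h=V_{k,h}-V^*_{k,h}+\alpha_k$, which takes values in $[0,2]$. Since $V^*_{k,h}(s)\ge r_k(s,a)+[\mathbb P_kV^*_{k,h+1}](s,a)$,
$$W_h(s_h^k)-[\mathbb P_kW_{h+1}](s_h^k,a_h^k)\le g_{k,h}.$$
Using $u^2-v^2\le4(u-v)_+$ for $u,v\in[0,2]$,
$$[\mathbb V_kW_{h+1}](s_h^k,a_h^k)\le[\mathbb P_kW_{h+1}^2](s_h^k,a_h^k)-W_h(s_h^k)^2+4g_{k,h}.$$
Telescope up to $\tau_k$. Since $W_{H+1}^2=\alpha_k^2\le\alpha_k$,
$$\mathbb E_k\sum_{h\le\tau_k}[\mathbb V_kW_{h+1}](s_h^k,a_h^k)\le\mathbb E_k\Big[\alpha_k+4\cdot\mathbf 1\{\tau_k<H\}+4\sum_{h\le\tau_k}g_{k,h}\Big].$$
The noise of a fed observation has conditional variance $\mathbb V_kV_{k,h+1}\le2\mathbb V_kV^*_{k,h+1}+2\mathbb V_kW_{h+1}$. Summing over observations proves the second claim. ∎

*Proof of Theorem 3.1.* If $d\bar B>K$, the claim follows from $\mathrm{Regret}(K)\le K$. Otherwise let $x=\mathbb EX$. The complement of $\mathcal E$ has probability at most $1/N$ and contributes at most $3$ to $x$.

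The function $\Phi(\cdot,\bar B)$ is increasing and concave. Lemmas C.1, B.3 and C.2, with Jensen's inequality, give
$$x\le3+C\Gamma\iota^2\,\Phi(2\Lambda^*+8x,\bar B)\le\kappa\Big(\Phi(\Lambda^*,\bar B)+d\sqrt x+d^{2/3}(\bar BKx)^{1/3}\Big),$$
where $\kappa=O(\Gamma\iota^2)$. One of the three terms is at least $x/(3\kappa)$. Therefore
$$x\le3\kappa\,\Phi(\Lambda^*,\bar B)+9\kappa^2d^2+(3\kappa)^{3/2}d\sqrt{\bar BK}.$$
The first part of Lemma C.2 completes the proof. ∎

*Proof of Corollary 3.2.* Put $F_h=1-V^*_{k,h}\in[0,1]$. Then $[\mathbb P_kF_{h+1}](s,a)\ge F_h(s)$, so
$$[\mathbb V_kV^*_{k,h+1}](s,a)\le[\mathbb P_kF_{h+1}^2](s,a)-F_h(s)^2.$$
Telescoping in expectation gives $\Lambda^*\le K$. Regret is at most $K$, and
$$\min\{K,d^2\}\le d\sqrt K,\qquad\min\big\{K,d\sqrt{\bar BK}\big\}\le d^{2/3}\bar B^{1/3}K^{2/3}.$$
Substituting these bounds in Theorem 3.1 proves the corollary. ∎

## Appendix D: Auxiliary Lemmas

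**Lemma D.1 (Ville, 1939).** A nonnegative supermartingale $(W_t)$ starting at $1$ satisfies $\Pr(\sup_tW_t\ge u)\le1/u$ for every $u>0$.

**Lemma D.2.** Let $X_t\in[0,1]$ be $\mathcal G_{t+1}$-measurable, and let $\mu_t=\mathbb E[X_t\mid\mathcal G_t]$. Each of the following holds for all $t$ simultaneously, with probability at least $1-e^{-\iota}$:
$$\sum_{i\le t}X_i\le2\sum_{i\le t}\mu_i+\iota,\qquad\qquad\sum_{i\le t}\mu_i\le2\sum_{i\le t}X_i+2\iota.$$

*Proof.* On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. So $\exp\sum_{i\le t}(X_i-2\mu_i)$ and $\exp\sum_{i\le t}(\mu_i/2-X_i)$ are supermartingales. Apply Lemma D.1. ∎
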